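# The Complexity of Flow-Based Chance Constraints: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of deciding whether a `chance-alldifferent` constraint with independent discrete weights, encoded in binary, has a solution. The problem was known to be NP-hard, and later PP-hard under Turing reductions. We show that it is $\mathrm{NP}^{\mathrm{PP}}$-complete under many-one reductions. More generally, we fix any rational confidence level and any class of finite rational distributions that is closed under scaling by positive integers. The resulting problem is in P, $\Sigma_2^p$-complete, or $\mathrm{NP}^{\mathrm{PP}}$-complete, and a simple criterion tells which. The classification carries over to the weighted cardinality constraint. Lastly, when the confidence level is part of the input, the problem is NP-complete for 0/1 weights and threshold 1. It follows that the Team Order problem is NP-complete.

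## 1 Introduction

An assignment often has to be fixed before its costs are known. A natural requirement is then that the total cost stays within a budget with a prescribed probability. In constraint programming, such requirements are expressed by global chance constraints [16]. Cire, Coban, and van Hoeve [4] introduced `chance-alldifferent` for this purpose. It asks for distinct values whose independent random weights sum to at most $t$, with probability at least $\alpha$.

The complexity of a constraint limits what a propagator for it can achieve. The main theorem of [4] states that deciding the consistency of `chance-alldifferent` is NP-hard, and membership in NP was left open. Haase and Kiefer [10] raised the lower bound to PP-hardness under Turing reductions. Both results use instances with a single variable assignment, so they measure only the cost of evaluating a probability. They do not say whether choosing the assignment adds any difficulty. Nor do they cover the usual modeling situation, in which $\alpha$ is a constant such as 0.95 and the shape of the distributions is prescribed.

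In this work we settle both questions. First, we show that consistency is $\mathrm{NP}^{\mathrm{PP}}$-complete when numbers are encoded in binary. Hence complete filtering remains intractable even if probabilities can be evaluated for free, unless $\mathrm{P}^{\mathrm{PP}}=\mathrm{NP}^{\mathrm{PP}}$. Second, we classify the problem for every fixed rational $\alpha$ and every class of finite rational distributions closed under positive integer scaling. Apart from deterministic weights and $\alpha\in\{0,1\}$, it is $\mathrm{NP}^{\mathrm{PP}}$-complete with one exception: for symmetric distributions at $\alpha=1/2$, it is either in P or $\Sigma_2^p$-complete. Lastly, we show that for 0/1 weights, with $\alpha$ in the input, the problem is NP-complete. This confirms the hardness of the Team Order problem conjectured by Aziz et al. [3].

## 2 Complexity Background and Related Work

The class PP consists of the problems decided by a majority of the paths of a nondeterministic polynomial-time machine. The class $\mathrm{NP}^{\mathrm{PP}}$ is NP with a PP oracle. By Toda's theorem [19], the polynomial hierarchy is contained in $\mathrm{P}^{\mathrm{PP}}=\mathrm{P}^{\#\mathrm{P}}\subseteq \mathrm{NP}^{\mathrm{PP}}$. Unless stated otherwise, reductions are polynomial-time many-one.

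For a Boolean formula $\varphi(y,z)$ with $y\in\{0,1\}^m$ and $z\in\{0,1\}^\ell$, $\ell\ge1$, let $N(y)$ be the number of $z$ for which $\varphi(y,z)$ is true. We use the following known facts.

- Deciding whether some $y$ has $N(y)>2^{\ell-1}$ (E-MAJSAT) is $\mathrm{NP}^{\mathrm{PP}}$-complete [14]. For $m=0$ it is PP-complete [8].
- Deciding whether some $y$ has $N(y)=0$ is $\Sigma_2^p$-complete [17]. For $m=0$ it is coNP-complete.

General stochastic constraint programs can express such formulas directly. Their complexity was studied by Walsh [21], and generic filtering algorithms were given by Hnich et al. [11]. Our setting is much more restricted, as the random variables interact through one linear inequality only.

The closest earlier result is that of Haase and Kiefer [10]. They prove that comparing the distribution function of a sum of independent variables with an input probability is PP-complete under Turing reductions, and they note the consequence for `chance-alldifferent`. This distribution function can be approximated efficiently [13]; like [4, 10], we study the exact problem.

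Kaczmarek and Rothe [12] use subset-sum encodings of E-MAJSAT to prove $\mathrm{NP}^{\mathrm{PP}}$-completeness for control problems in weighted voting games. Our Lemma 2 is an encoding of the same standard kind. Lemma 4 uses von Neumann's method of extracting fair bits from a biased source [20]. The main new step is to reach an arbitrary fixed $\alpha$ using only multiples of an arbitrary fixed random variable (Lemmas 5 and 6). For bounded-width satisfiability, fixing the probability threshold is known to lower the complexity sharply, as shown by Akmal and Williams [2] and Tantau [18].

Matchings with 0/1 random weights are studied by Aziz et al. [3], who give polynomial special cases and an approximation scheme. Our reduction for this case locates a subset-sum target at the optimum of a smooth function. That idea appears in Eppstein and Lueker [5] and in Goldberg and Rudolf [9].

## 3 The Chance-Alldifferent Constraint

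A *law* is a probability distribution with finitely many atoms, where the atoms and their probabilities are rational. Laws are given as explicit lists. All numbers are encoded in binary unless stated otherwise.

Let $X=\{x_1,\dots,x_n\}$ be variables with finite domains $D(x_i)$. Let $W_{i,d}$, for $d\in D(x_i)$, be independent random variables with given laws. Write $W(x)=\sum_{i} W_{i,x_i}$ for the total weight of an assignment $x$. For rational $t$ and $\alpha\in[0,1]$, the constraint of [4] is

$$\texttt{chance-alldifferent}(X,W,t,\alpha):=\texttt{alldifferent}(X)\ \wedge\ \Pr(W(x)\le t)\ge\alpha. \tag{1}$$

The *value graph* joins each variable to the values in its domain. The solutions of `alldifferent` are its matchings that cover $X$.

A nonempty class $\mathcal F$ of laws is *scale-closed* if, together with the law of $\eta$, it contains the law of $w\eta$ for every positive integer $w$. A law is *symmetric* if it is invariant under reflection about its mean. For fixed $\mathcal F$ and $\alpha$ we consider two problems, in both of which the weights are promised to have laws in $\mathcal F$.

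- $\mathrm{Consistency}(\mathcal F,\alpha)$: does (1) have a solution?
- $\mathrm{Check}(\mathcal F,\alpha)$: is a given assignment a solution of (1)?

## 4 Complexity of Determining Consistency

Our main result is the following.

**Theorem 1.** *Let $\mathcal F$ be a scale-closed class of laws, and let $\alpha\in[0,1]$ be a fixed rational.*

*(a) Both problems are in P if $\alpha\in\{0,1\}$, or if every law in $\mathcal F$ is a point mass, or if $\alpha=1/2$ and every law in $\mathcal F$ is symmetric with an atom at its mean.*

*(b) If $\alpha=1/2$, every law in $\mathcal F$ is symmetric, and some law in $\mathcal F$ has no atom at its mean, then* Consistency *is $\Sigma_2^p$-complete and* Check *is coNP-complete.*

*(c) In all other cases,* Consistency *is $\mathrm{NP}^{\mathrm{PP}}$-complete and* Check *is PP-complete.*

*The lower bounds hold even if all weights are distributed as positive integer multiples of one fixed random variable, the value graph is a disjoint union of edges and 4-cycles, and all solutions of* `alldifferent` *have the same expected weight.*

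*Example 1.* Suppose that each $W_{i,d}$ is uniform on $\{0,w_{i,d}\}$ for a positive integer $w_{i,d}$. Then consistency is $\Sigma_2^p$-complete for $\alpha=1/2$. If each $W_{i,d}$ is instead uniform on $\{0,w_{i,d},2w_{i,d}\}$, it is in P for $\alpha=1/2$. In both cases it is $\mathrm{NP}^{\mathrm{PP}}$-complete for every other rational $\alpha\in(0,1)$. □

We first prove the upper bounds. We then express $N(y)$ as a threshold probability, and move the cutoff for this probability to $\alpha$. The symmetric case is treated last.

### 4.1 Upper Bounds

**Lemma 1.** *The membership claims of Theorem 1 hold. Those of case (c) hold for arbitrary laws, and also when $\alpha$ is part of the input.*

*Proof.* For $\alpha=0$ only `alldifferent` remains. Suppose that $\alpha=1$, or that $\alpha>0$ and all laws are point masses. Then the chance condition says that the largest atoms of the selected weights sum to at most $t$. This is a minimum-cost matching problem [1].

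Next let $\alpha=1/2$ and let all laws be symmetric. Then $W(x)$ is symmetric about its mean $e$. If $e\le t$, the chance condition holds. If $e>t$, then

$$2\Pr(W(x)\le t)=1-\Pr(t<W(x)<2e-t).$$

In both cases, the condition holds if and only if no realization of $W(x)$ satisfies $t<W(x)<2e-t$. This is a coNP property, so Consistency is in $\Sigma_2^p$. If every law has an atom at its mean, then $e$ is itself a realization. The condition then reduces to $e\le t$, which is again a minimum-cost matching problem.

In general, let $Q_i$ be a common denominator of the probabilities of $W_{i,x_i}$. This weight can be generated from a uniform element of $\{1,\dots,Q_i\}$. Hence $\Pr(W(x)\le t)\prod_iQ_i$ is a #P function, and comparing it with $\lceil\alpha\prod_iQ_i\rceil$ is in PP (see also [10]). Guessing $x$ puts Consistency in $\mathrm{NP}^{\mathrm{PP}}$. □

### 4.2 From Formulas to Threshold Probabilities

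**Lemma 2.** *From $\varphi$ we can compute in polynomial time an integer $M\ge m+\ell+1$ and integer coefficients $a_1(y),\dots,a_M(y)$ with the following properties. For $j\le m$ the coefficient $a_j$ depends only on $y_j$, and for $j>m$ it is constant. For every $y$, the equation $\sum_j a_j(y)\varepsilon_j=0$ has exactly $2N(y)$ solutions $\varepsilon\in\{-1,1\}^M$.*

*Proof.* Write $\varphi$ as a circuit of binary NAND gates. Introduce a bit $v_j$ for every input and every gate, with the inputs $y$ numbered first. For a gate $g$ with inputs $i,j$, add a slack bit $v_{g'}$ and the equation

$$v_i+v_j+2v_g-v_{g'}=2.$$

Given $v_i$ and $v_j$, this equation has exactly one solution in bits, and in it $v_g$ is the NAND of $v_i$ and $v_j$. Also require $v_{\rm out}=1$ for the output, and $v_j=y_j$ for $j\le m$. The system has $N(y)$ solutions.

Let $M-1$ be the number of bits. Add a reference sign $\varepsilon_M$, and substitute $v_j=(1+\varepsilon_j\varepsilon_M)/2$. The equations become

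$$\varepsilon_i+\varepsilon_j+2\varepsilon_g-\varepsilon_{g'}-\varepsilon_M=0,\qquad \varepsilon_{\rm out}-\varepsilon_M=0,\qquad (2y_j-1)\varepsilon_j-\varepsilon_M=0,$$

and they have $2N(y)$ solutions. Multiply them by distinct powers of 7 and add. Each left-hand side is an integer of absolute value at most 6, so the sum vanishes only if they all do. The bit $y_j$ occurs only in the coefficient of $\varepsilon_j$. □

For the rest of Section 4, fix a nonconstant random variable $\eta$ with law in $\mathcal F$. Write $\eta=\eta_0+\kappa\xi$, where $\eta_0$ and $\kappa>0$ are rational, and the atoms of $\xi$ are integers with minimum 0 and greatest common divisor 1. Let $s$ be the smallest positive atom of $\xi$, let $b$ be the largest, and put

$$p=\Pr(\xi=0),\qquad q=\Pr(\xi=s).$$

A *form* is a sum $\sum_i w_i\xi_i$ of independent copies of $\xi$ with positive integer coefficients. A *switched form* is a family of forms $S_y=\sum_{i=1}^n w_i(y)\xi_i$, for $y\in\{0,1\}^m$, such that:

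- for $j\le m$, the coefficients $w_{2j-1}$ and $w_{2j}$ depend only on $y_j$, and their sum is constant;
- all other coefficients are constant.

A switched form remains one if we multiply it by a positive integer, or add a form in new copies of $\xi$.

**Lemma 3.** *From a switched form $S_y$ and a threshold $t$ we can compute in polynomial time variables $X$, weights $W$, and a threshold $\hat t$ that satisfy the restrictions at the end of Theorem 1. The solutions $x$ of* `alldifferent` *correspond bijectively to the vectors $y$, and $\Pr(W(x)\le\hat t)=\Pr(S_y\le t)$.*

*Proof.* For $j\le m$, give $x_{2j-1}$ and $x_{2j}$ the domain $\{2j-1,2j\}$. The resulting 4-cycle has two edge-disjoint perfect matchings, which we label $y_j=0$ and $y_j=1$. The two edges labeled $y_j$ receive the laws of $w_{2j-1}(y)\eta$ and $w_{2j}(y)\eta$. For $i>2m$, give $x_i$ the domain $\{i\}$ and the law of $w_i\eta$.

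The sum $\omega=\sum_iw_i(y)$ does not depend on $y$, and $W(x)$ is distributed as $\eta_0\omega+\kappa S_y$. Its mean is $\omega\,\mathbb E\eta$. Take $\hat t=\eta_0\omega+\kappa t$. □

We repeatedly use the following identity. Let $G$ be an integer-valued random variable and $g$ an integer. Let $Y$ be a random variable, possibly dependent on $G$, with $|Y|<H$ always. Then

$$\Pr(HG+Y\le Hg)=\Pr(G<g)+\Pr(G=g,\ Y\le0). \tag{2}$$

In each application, $Y$ is an affine function of copies of $\xi$, and each coefficient depends on at most one bit of $y$. So we can compute an integer $H$ of polynomial length that is valid for all $y$.

**Lemma 4.** *From $\varphi$ we can compute in polynomial time a switched form $S_y$, an integer $t\ge0$, and rationals $\beta_0,\pi>0$ such that $\beta_0+2^\ell\pi\le1$ and*

$$\Pr(S_y\le t)=\beta_0+\pi N(y)\quad\text{for all } y.$$

*Proof.* Take the coefficients of Lemma 2, let $Q=2b+1$, and define

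$$G=\sum_{j=1}^M Q^{j-1}(\xi_{2j-1}+\xi_{2j}),\qquad g=s\sum_{j=1}^MQ^{j-1},\qquad Y=\sum_{j=1}^Ma_j(y)(\xi_{2j-1}-\xi_{2j}).$$

Let $H=1+b\sum_j\max_y|a_j(y)|$, $S_y=HG+Y$, and $t=Hg$. The $j$-th pair has coefficients $HQ^{j-1}\pm a_j(y)$, so $S_y$ is a switched form.

The pair sums are the base-$Q$ digits of $G$. A pair sum is less than $s$ only for the outcome $(0,0)$. It equals $s$ only for the equally likely outcomes $(s,0)$ and $(0,s)$. Therefore

$$\Pr(G<g)=p^2\sum_{i=0}^{M-1}(2pq)^i,\qquad \Pr(G=g)=(2pq)^M.$$

Given $G=g$, we have $Y=s\sum_ja_j(y)\varepsilon_j$ with independent uniform signs. This variable is symmetric about 0, and it vanishes with probability $2N(y)/2^M$. Hence

$$\Pr(Y\le0\mid G=g)=\tfrac12+N(y)/2^M.$$

By (2), the formula holds with $\beta_0=\Pr(G<g)+(2pq)^M/2$ and $\pi=(pq)^M$. Since $\ell\le M-1$, we have $\beta_0+2^\ell\pi\le\Pr(G\le g)\le1$. □

Lemmas 3 and 4 already give $\mathrm{NP}^{\mathrm{PP}}$-hardness when $\alpha$ is part of the input.

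### 4.3 Fixing the Confidence Level

We must now move a cutoff of exponential precision to the constant $\alpha$. We cannot add a coin of suitable bias, since only multiples of $\eta$ are available. Instead we use two steps. Lemma 5 lets us replace $\alpha$ by a constant in any prescribed interval. Lemma 6 exhibits an interval in which every rational constant can be reached.

We need Esseen's expansion for lattice distributions [6, Section XVI.4, Theorem 2]. Let $\bar\xi$, $\sigma^2$, and $\mu_3$ be the mean, variance, and third central moment of $\xi$. Let $U$ be uniform on $[0,1]$ and independent of all other variables, and let $\Phi$ be the standard normal distribution function. Since $\xi$ has span 1, we have, uniformly in $z$ as $n\to\infty$,

$$\Pr\Big(\sum_{i=1}^n\xi_i+U-\tfrac12\le n\bar\xi+z\sigma\sqrt n\Big)=\Phi(z)+\frac{\psi(z)}{\sqrt n}+o(n^{-1/2}), \tag{3}$$

where $\psi(z)=\mu_3(1-z^2)\Phi'(z)/(6\sigma^3)$.

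**Lemma 5.** *Let $\alpha\in(0,1)$ be rational, and suppose that $\alpha\ne1/2$ or that $\xi$ is not symmetric. For every nonempty open interval $J\subseteq(0,1)$ there are a form $G$, an integer $g$, and a rational $\gamma\in J$ such that $\Pr(G=g)>0$ and*

$$\alpha=\Pr(G<g)+\gamma\Pr(G=g).$$

*Proof.* For $\tau>0$, let $\chi(\tau)$ be the unique real $\chi$ with

$$\mathbb E\,\Phi\big((\chi-\xi)/\tau\big)=\alpha.$$

It is continuous in $\tau$ by the implicit function theorem. We claim that it is not constant. Otherwise, some $\chi$ satisfies $\mathbb E\,\Phi(\lambda(\chi-\xi))=\alpha$ for all $\lambda>0$. Letting $\lambda\to0$ gives $\alpha=1/2$. All odd Taylor coefficients of $\Phi$ at 0 are nonzero, so all odd moments of $\chi-\xi$ vanish. The finitely supported variables $\chi-\xi$ and $\xi-\chi$ then have the same moments, and hence the same law. Thus $\xi$ is symmetric, contrary to the hypothesis.

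We can therefore fix $\tau$ such that $\chi=\chi(\tau)$ is irrational. For a positive integer $L$, let $n$ be the least integer such that $n\ge(\tau L/\sigma)^2$ and $n\bar\xi$ is an integer. As $\bar\xi$ is rational, $n=(\tau L/\sigma)^2+O(1)$, and so $\sigma\sqrt n=\tau L+O(1/L)$. Define

$$G_L=L\xi_0+\xi_1+\dots+\xi_n.$$

Fix a real $u$. Condition on $\xi_0$ and apply (3) at

$$z=\frac{L(\chi-\xi_0)+u}{\sigma\sqrt n}=\frac{\chi-\xi_0}{\tau}+\frac{u}{\tau L}+O(L^{-2}).$$

Expanding $\Phi$ to first order and averaging over $\xi_0$ gives

$$\Pr\big(G_L+U\le n\bar\xi+\tfrac12+L\chi+u\big)=\alpha+\frac{c_1u+c_2}{L}+o(1/L), \tag{4}$$

where $c_1=\tau^{-1}\mathbb E\,\Phi'((\chi-\xi)/\tau)>0$ and $c_2=\sigma\tau^{-1}\mathbb E\,\psi((\chi-\xi)/\tau)$.

Let $\theta_L$ be the least real number with $\Pr(G_L+U\le\theta_L)=\alpha$. Applying (4) with $u$ on either side of $-c_2/c_1$, and arbitrarily close to it, yields

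$$\theta_L=n\bar\xi+\tfrac12+L\chi-c_2/c_1+o(1).$$

Here $n\bar\xi$ is an integer and $\chi$ is irrational. The fractional parts of the numbers $\theta_L$ are therefore dense in $[0,1]$.

Choose $L$ such that $\theta_L=g+\gamma$ with $g$ an integer and $\gamma\in J$, and let $G=G_L$. As $G$ is integer-valued, $\alpha=\Pr(G<g)+\gamma\Pr(G=g)$. Since $\gamma>0$, the minimality of $\theta_L$ gives $\Pr(G=g)>0$. Solving for $\gamma$ shows that it is rational. □

**Lemma 6.** *There is a nonempty open interval $J\subseteq(0,1)$, depending only on $\xi$, such that the following holds for each fixed rational $\gamma\in J$. Given a switched form $S_y$, an integer $t\ge0$, and rationals $\beta\in[0,1]$ and $\delta>0$, we can compute in polynomial time a switched form $S'_y$ and an integer $t'$ such that, for all $y$,*

$$\Pr(S_y\le t)\ge\beta+\delta\ \Longrightarrow\ \Pr(S'_y\le t')>\gamma,$$
$$\Pr(S_y\le t)\le\beta-\delta\ \Longrightarrow\ \Pr(S'_y\le t')<\gamma.$$

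*Proof.* We construct a form with one atom of probability $(2\rho)^k$ and many atoms of probability $\rho^k$. The large atom carries the event $S_y\le t$, and the small atoms adjust the total probability on a finer scale.

*Constants.* Consider the form

$$A=(2s+1)(\xi_1+\xi_2+\xi_3+\xi_4)+\xi_2+2\xi_3+2\xi_4.$$

Put $c=p^4$, $\rho=p^3q$, and $d_e=(2s+1)s+es$ for $e=0,1,2$. If $\xi_1+\dots+\xi_4>s$, then $A>d_2$. Hence the four smallest atoms of $A$ are $0,d_0,d_1,d_2$, with probabilities $c,\rho,\rho,2\rho$. In particular $c+4\rho\le1$. Let $h=\lceil1/\rho\rceil$ and $r=h+1$, and define

$$B_k=hc\sum_{i=0}^{k-1}\rho^i+(c+2\rho)\sum_{i=0}^{k-1}(2\rho)^i,\qquad B=\lim_{k\to\infty}B_k.$$

From $c\le1-4\rho$ we get $B\le h(1-3\rho)+1\le h-2$. Let

$$J=\{\,p^r+p^{r-1}q\,(B+v)\ :\ 1/3<v<2/3\,\}.$$

Then $J\subseteq(0,1)$, because $B+1<r$ and $p^r+rp^{r-1}q\le(p+q)^r\le1$. Let $v$ be the rational that corresponds to $\gamma$.

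*Choice of digits.* Let $k\ge1$ be the least integer with $2^k\delta\ge1$, $B-B_k\le1/3$, and $(2\rho)^k\le1/3$. It is at most linear in the input length. The number

$$v'=v+B-B_k-(2\rho)^k\beta$$

lies in $(0,1)$. Expand it greedily in the powers $\rho,\dots,\rho^k$. Before step $i$ the remainder is less than $\rho^{i-1}$, so the $i$-th digit is less than $1/\rho$. We obtain

$$v'=\sum_{i=1}^kn_i\rho^i+\Delta,\qquad n_i\in\{0,\dots,h\},\quad 0\le\Delta<\rho^k.$$

Define words $e^1,\dots,e^h\in\{0,1\}^k$ by $e^j_i=1$ if and only if $j\le n_i$. Then $\sum_je^j_i=n_i$.

*Thresholds.* Let $A_1,\dots,A_k$ be copies of $A$ in new variables, and let $Q=1+\max A$. Put $Z=\sum_{i=1}^kQ^{k-i}A_i$. For a word $e\in\{0,1,2\}^k$ put $z(e)=\sum_iQ^{k-i}d_{e_i}$, and let $z^*=z(2,\dots,2)$. Comparing base-$Q$ digits from the most significant one, we find

$$\Pr(Z<z(e))=\sum_{i=1}^k\rho^{i-1}(c+e_i\rho)\quad\text{for } e\in\{0,1\}^k,$$

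$$\Pr(Z<z^*)=(c+2\rho)\sum_{i=0}^{k-1}(2\rho)^i,\qquad\Pr(Z=z^*)=(2\rho)^k.$$

Let $T_y=H_1Z+S_y$, where the integer $H_1$ exceeds $t$ and every value of every $S_y$. Define $t_j=H_1z(e^j)-1$ for $j\le h$, and $t_r=H_1z^*+t$. Writing $P_y=\Pr(S_y\le t)$, we have

$$\Pr(T_y\le t_j)=\Pr(Z<z(e^j))\quad(j\le h),\qquad \Pr(T_y\le t_r)=\Pr(Z<z^*)+(2\rho)^kP_y.$$

Summing these gives

$$\sum_{j=1}^r\Pr(T_y\le t_j)=B_k+\sum_{i=1}^kn_i\rho^i+(2\rho)^kP_y=B+v+(2\rho)^k(P_y-\beta)-\Delta. \tag{5}$$

*Merging the thresholds.* Take new copies $\xi'_1,\dots,\xi'_r$ of $\xi$, and let

$$G=\sum_{j=1}^r\xi'_j,\qquad Y=sT_y-\sum_{j=1}^rt_j\xi'_j.$$

Choose an integer $H$ larger than every $t_j$ and every value of $|Y|$. Then $S'_y=HG+Y$ is a switched form. Put $t'=Hs$.

We have $\Pr(G<s)=p^r$. The event $G=s$ consists of $r$ outcomes of the new copies, each of probability $p^{r-1}q$. In the $j$-th outcome $\xi'_j=s$ and the other new copies vanish, so that $Y=s(T_y-t_j)$. By (2) and (5),

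$$\Pr(S'_y\le t')=p^r+p^{r-1}q\sum_{j=1}^r\Pr(T_y\le t_j)=\gamma+p^{r-1}q\,\big((2\rho)^k(P_y-\beta)-\Delta\big).$$

Both implications follow from $0\le\Delta<\rho^k\le(2\rho)^k\delta$. We have added $4k+r$ copies of $\xi$, and all numbers used have polynomial length and are computable in polynomial time. □

### 4.4 The Symmetric Case

**Lemma 7.** *Suppose that $\xi$ is symmetric and has no atom at its mean. From $\varphi$ we can compute in polynomial time a switched form $S_y$ and a threshold $t$ such that $\Pr(S_y\le t)\ge1/2$ if and only if $N(y)=0$.*

*Proof.* The variables $\zeta_i=2\xi_i-b$ are integer-valued, symmetric about 0, and never zero. Their largest atom is $b$. Let $b_0$ be their smallest positive atom. With the notation of Lemma 2, take $3M$ copies, and define for $j\le M$

$$E_{2j-1}=\zeta_{2j-1}+\zeta_{2j},\qquad E_{2j}=b\,\zeta_{2j-1}+b_0\,\zeta_{2M+j}.$$

Since $b_0\le|\zeta_i|\le b$, both expressions vanish exactly when

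$$(\zeta_{2j-1},\zeta_{2j},\zeta_{2M+j})=\varepsilon_j\,(b_0,-b_0,-b)\quad\text{for some }\varepsilon_j\in\{-1,1\}. \tag{6}$$

Every choice of signs in (6) has positive probability. Define

$$G=\sum_{i=1}^{2M}(2b^2+1)^{i-1}E_i,\qquad Y=\sum_{j=1}^Ma_j(y)(\zeta_{2j-1}-\zeta_{2j}).$$

Let $H=1+2b\sum_j\max_y|a_j(y)|$ and $R_y=HG+Y$. Then $R_y=0$ if and only if $G=Y=0$. As $|E_i|\le2b^2$, we have $G=0$ if and only if (6) holds for all $j$, and in that case $Y=2b_0\sum_ja_j(y)\varepsilon_j$. By Lemma 2, $\Pr(R_y=0)>0$ if and only if $N(y)>0$.

Write $R_y=\sum_iw_i(y)\zeta_i$. Every $\zeta_i$ has a positive integer coefficient in $G$, so $S_y=\sum_iw_i(y)\xi_i$ is a switched form. With $\omega=\sum_iw_i(y)$ we have $R_y=2S_y-b\omega$. For $t=(b\omega-1)/2$, symmetry gives

$$\Pr(S_y\le t)=\Pr(R_y<0)=\tfrac12\big(1-\Pr(R_y=0)\big).$$

This is at least $1/2$ exactly when $N(y)=0$. □

### 4.5 Proof of Theorem 1

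Lemma 1 gives case (a) and all upper bounds. In case (b), choose $\eta$ with no atom at its mean. Lemmas 7 and 3 then reduce the question whether some $y$ has $N(y)=0$ to Consistency.

In case (c) we have $0<\alpha<1$. We can choose $\eta$ nonconstant, and also nonsymmetric if $\alpha=1/2$. Take $J$ from Lemma 6, and then $G$, $g$, and $\gamma$ from Lemma 5. These depend only on $\eta$ and $\alpha$, so they are constants of the reduction.

Given $\varphi$, apply Lemma 4. Then apply Lemma 6 with $\beta=\beta_0+\pi(2^{\ell-1}+\frac12)\le1$ and $\delta=\pi/2$. We obtain $S'_y$ and $t'$ such that

$$\Pr(S'_y\le t')\ge\gamma\iff N(y)>2^{\ell-1}.$$

Take $G$ in new copies of $\xi$, and let the integer $H$ exceed every value of $|S'_y-t'|$. By (2),

$$\Pr(HG+S'_y\le Hg+t')=\Pr(G<g)+\Pr(G=g)\Pr(S'_y\le t').$$

By Lemma 5, this is at least $\alpha$ if and only if $N(y)>2^{\ell-1}$. Applying Lemma 3 to the switched form $HG+S'_y$ completes the reduction from E-MAJSAT.

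For $m=0$, both constructions have exactly one assignment. This gives the lower bounds for Check. □

## 5 Consequences and Extensions

### 5.1 Limits on Filtering

**Corollary 1.** *For arbitrary* `chance-alldifferent` *constraints, with $\alpha$ in the input, the following hold.*

1. *Deciding consistency, and deciding whether a given domain value belongs to a solution, are $\mathrm{NP}^{\mathrm{PP}}$-complete.*
2. *Consistency is in NP if and only if $\mathrm{NP}=\mathrm{PP}$.*
3. *Consistency can be decided in polynomial time with an oracle that returns $\Pr(W(x)\le t)$ for any instance and assignment if and only if $\mathrm P^{\mathrm{PP}}=\mathrm{NP}^{\mathrm{PP}}$.*

*Proof.* The claim on consistency in item 1 follows from Lemma 1 and Theorem 1(c). Testing a value is a consistency test with one variable fixed. Conversely, our hard instances contain a variable with a singleton domain, and its value belongs to a solution exactly when the constraint is consistent.

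For item 2, membership in NP implies $\mathrm{PP}\subseteq\mathrm{NP}$, and hence equality. If $\mathrm{NP}=\mathrm{PP}$, then NP is closed under complement, and so $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}$.

For item 3, the oracle is computable from a #P function, and it decides the PP-complete problem Check. Polynomial time with this oracle is therefore exactly $\mathrm P^{\mathrm{PP}}$. □

### 5.2 Small Weights

The reductions above use exponentially large weights. With small weights the problem falls into NP, but it remains hard.

**Theorem 2.** *Let $\alpha$ and the probabilities be given in binary as part of the input. If the atoms are integers given in unary, deciding the consistency of* `chance-alldifferent` *is NP-complete. Hardness holds even if all atoms are 0 or 1, $t=1$, and the value graph is a disjoint union of 4-cycles.*

*Proof.* For a given assignment, the law of $W(x)$ can be computed in polynomial time by successive convolution. So the problem is in NP.

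We reduce from Partition [7]. Given positive integers $a_1,\dots,a_m$, it asks for signs $\varepsilon_j$ with $\sum_j\varepsilon_ja_j=0$. Put

$$A=\sum_ja_j,\quad R=3m+1,\quad\lambda=\frac1{100R^3A^3},\quad V=\frac{(R-3)^2+(R-2)^2}{2}\sum_ja_j^2.$$

For each $j$ create a 4-cycle, and label its two perfect matchings $\varepsilon_j=\pm1$. Let $z_j=\lambda\varepsilon_ja_j$. Give the two edges labeled $\varepsilon_j$ the parameters

$$2\big(1-(R-3)z_j\big)\quad\text{and}\quad3\big(1+(R-2)z_j\big).$$

Both exceed 1, and their sum is $5+Rz_j$. An edge with parameter $u$ has weight 0 with probability $1/u$, and weight 1 otherwise.

For edges with parameters $u_i$, the probability of total weight at most 1 is $(1+\sum_i(u_i-1))/\prod_iu_i$. With $z=\sum_jz_j$, the matching $\varepsilon$ therefore succeeds with probability

$$P(\varepsilon)=\frac{R}{6^m}\cdot\frac{1+z}{\prod_j\big(1-(R-3)z_j\big)\big(1+(R-2)z_j\big)}.$$

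Take logarithms, and use $|\ln(1+v)-v+v^2/2|\le|v|^3$ for $|v|\le1/2$. The linear terms cancel, and we get

$$\Big|\ln\frac{6^mP(\varepsilon)}{R}-V\lambda^2+\frac{z^2}2\Big|\le3(RA\lambda)^3=0.03\lambda^2.$$

Let $v_0=(V-\frac14)\lambda^2$ and $\alpha=R\,6^{-m}(1+v_0)$. Since $0\le v_0\le(RA\lambda)^2$, we have $0<\alpha<1$ and $|\ln(1+v_0)-v_0|\le v_0^2\le0.01\lambda^2$. Hence

$$\Big|\ln\frac{P(\varepsilon)}{\alpha}-\Big(\frac{\lambda^2}4-\frac{z^2}2\Big)\Big|\le0.04\lambda^2.$$

If $\sum_j\varepsilon_ja_j=0$, then $z=0$ and $P(\varepsilon)>\alpha$. Otherwise $|z|\ge\lambda$ and $P(\varepsilon)<\alpha$. All numbers in the instance are rationals of polynomial length. □

In the Team Order problem [3], two teams of equal size are paired for independent games with given winning probabilities. The question is whether some pairing lets the first team win a strict majority of the games with at least a given probability.

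**Corollary 2.** *Team Order, with probabilities in binary, is NP-complete.*

*Proof.* Membership in NP follows by convolution as before. Take the instance of Theorem 2, where we may assume $n=2m\ge4$. The variables form the first team and the values the second. Along an edge of the value graph, the first team wins with the probability that the weight is 0. Add $n-3$ players to each team, and let the first team lose all other pairings with certainty. A strict majority is now $n-1$ wins.

Every matching in a disjoint union of 4-cycles extends to a perfect matching. Hence some optimal pairing contains a perfect matching of the value graph. For such a pairing, winning at least $n-1$ games is the event that the total weight is at most 1. □

### 5.3 Extension to Other Flow-Based Constraints

Lemma 1 uses only two properties of `alldifferent`: an assignment can be tested in polynomial time, and a linear cost can be minimized over the solutions in polynomial time. Both hold for the global cardinality constraint, by minimum-cost flows [15]. That constraint also contains `alldifferent` as the case in which each value may be used at most once. Theorems 1 and 2 and Corollary 1 therefore hold for the chance-constrained weighted cardinality constraint as well. The same argument applies to any flow-based constraint that has the two properties and includes `alldifferent`.

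## 6 Conclusion and Future Work

We have shown that deciding the consistency of `chance-alldifferent` with binary-encoded data is $\mathrm{NP}^{\mathrm{PP}}$-complete. We also classified the problem for every fixed rational confidence level and every scale-closed class of finite rational laws. For 0/1 weights, with the confidence level in the input, it is NP-complete.

Our reductions rely on exponentially small differences in probability, so they do not rule out propagators that allow a tolerance in $\alpha$. We leave open the classification by class of laws and fixed confidence level when the weights are given in unary.

## Bibliography

[1] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin. *Network Flows*. Prentice Hall, 1993.

[2] S. Akmal and R. Williams. MAJORITY-3SAT (and Related Problems) in Polynomial Time. In *Proceedings of FOCS*, 2021.

[3] H. Aziz, J. Gan, G. Lisowski, and A. Pourmiri. The Team Order Problem: Maximizing the Probability of Matching Being Large Enough. arXiv:2605.21234, 2026.

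[4] A.A. Cire, E. Coban, and W.-J. van Hoeve. Flow-Based Combinatorial Chance Constraints. In *Proceedings of CPAIOR*, volume 7298 of *LNCS*, pages 129–145. Springer, 2012.

[5] D. Eppstein and G. Lueker. The Minimum Expectation Selection Problem. arXiv:cs/0110011, 2001.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

[7] M.R. Garey and D.S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W.H. Freeman, 1979.

[8] J. Gill. Computational Complexity of Probabilistic Turing Machines. *SIAM Journal on Computing*, 6(4):675–695, 1977.

[9] N. Goldberg and G. Rudolf. On the Complexity and Approximation of the Maximum Expected Value All-or-Nothing Subset. arXiv:1706.07406, 2017.

[10] C. Haase and S. Kiefer. The Complexity of the Kth Largest Subset Problem and Related Problems. *Information Processing Letters*, 116(2):111–115, 2016. arXiv:1501.06729.

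[11] B. Hnich, R. Rossi, S.A. Tarim, and S. Prestwich. Filtering Algorithms for Global Chance Constraints. *Artificial Intelligence*, 189:69–94, 2012.

[12] J. Kaczmarek and J. Rothe. Control by Adding Players to Change or Maintain the Shapley–Shubik or the Penrose–Banzhaf Power Index in Weighted Voting Games Is Complete for $\mathrm{NP}^{\mathrm{PP}}$. arXiv:2408.09953, 2024.

[13] J. Li and T. Shi. A Fully Polynomial-Time Approximation Scheme for Approximating a Sum of Random Variables. arXiv:1303.6071, 2013.

[14] M.L. Littman, J. Goldsmith, and M. Mundhenk. The Computational Complexity of Probabilistic Planning. *Journal of Artificial Intelligence Research*, 9:1–36, 1998.

[15] J.-C. Régin. Cost-Based Arc Consistency for Global Cardinality Constraints. *Constraints*, 7:387–405, 2002.

[16] R. Rossi, S.A. Tarim, B. Hnich, and S.D. Prestwich. A Global Chance-Constraint for Stochastic Inventory Systems Under Service Level Constraints. *Constraints*, 13(4):490–517, 2008.

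[17] L.J. Stockmeyer. The Polynomial-Time Hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[18] T. Tantau. On the Satisfaction Probability of k-CNF Formulas. In *Proceedings of CCC*, 2022. arXiv:2201.08895.

[19] S. Toda. PP is as Hard as the Polynomial-Time Hierarchy. *SIAM Journal on Computing*, 20(5):865–877, 1991.

[20] J. von Neumann. Various Techniques Used in Connection with Random Digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38, 1951.

[21] T. Walsh. Stochastic Constraint Programming. In *Proceedings of ECAI*, pages 111–115. IOS Press, 2002.
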